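# Sharp Minimax Regret for Tabular RL with Stage-Independent Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the constants and logarithms in the regret bound of UCBVI can be lowered by any algorithm. We consider finite-horizon tabular MDPs with unknown stage-independent transitions and known stage-dependent rewards in $[0,1]$. As the number of episodes grows, the minimax expected regret has order $\sqrt{HSAT\min\{\ln H,\sqrt{S\ln S}\}}$, for all horizons up to doubly exponential in $\sqrt{S\ln S}$. The classical $\Omega(\sqrt{HSAT})$ lower bound is therefore not tight in this model, and for very long horizons the exponent of $S$ is $3/4$. When $1\ll\ln A\ll\ln H\ll\sqrt{S\ln S}$, we also find the exact constant: the minimax regret is $(1+o(1))\sqrt{HSAT\ln(H)/2}$.

## 1 Introduction

Consider *finite-horizon tabular RL* with $S$ states, $A$ actions, $K$ episodes of length $H$, and $T=KH$ steps. When the transitions do not depend on the stage, the reference lower bound on the regret is $\Omega(\sqrt{HSAT})$ (Domingues et al., 2021). UCBVI (Azar et al., 2017) reaches this rate up to logarithms. Drago et al. (2025) tightened its bonus, reported a leading term $24e\ln(5HSAT/\delta)\sqrt{HSAT}$, and observed that the constants matter in practice. Lee and Oh (2025) reduced the logarithmic factors. For stage-dependent transitions, Zamir et al. (2026) removed them, up to an unspecified constant. These results do not say where such refinements must stop.

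In this work, we answer this question when the known reward may depend on the stage, as in Dann and Brunskill (2015). Such rewards make no difference to UCBVI, in whose analysis they cancel, but they are essential to our lower bounds. Our upper bounds also cover stage-independent rewards. We find the order of the minimax regret, including its logarithm, and its exact constant in a wide regime. To our knowledge, this is the first exact constant for the minimax expected regret of tabular RL.

The closest lower bound is due to Chen (2026). With stationary rewards and returns in $[0,1]$, he encodes contexts in the remaining time and gains a factor $\sqrt{\ln\ln\ln S}$, leaving the exact order open. Like his, our logarithm comes from the fact that one observed transition is informative about every stage. The same mechanism appears in bandits with grouped feedback (Chen et al., 2023).

## 2 Setting

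**Notation.** We write $[n]=\{1,\dots,n\}$ and $z=(x,a)$ for a state-action pair. The mean and variance of $f(y)$ for $y\sim P(\cdot|z)$ are $P_zf$ and $\mathrm{Var}_z(f)$. We set $\langle q,\ell\rangle=\sum_{z,h}q_h(z)\ell_h(z)$. The letters $c,C$ denote positive absolute constants, and $O^\star(\cdot)$ hides a polynomial in $S,A,H$ and $\ln K$.

**Markov Decision Processes.** An MDP has $S\ge2$ states, $A\ge2$ actions, a horizon $H\ge3$ and a fixed initial state $x_1$. The kernel $P:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$ is unknown and is the same at all stages. The rewards $R_h(z)\in[0,1]$ are deterministic and known. We write $V_h^\pi$ for the value of policy $\pi$, and $V_h^*$ for that of an optimal policy $\pi^*$.

**Interaction with the Environment.** An algorithm $\mathfrak A$ knows $K$ and $R$. It chooses each action, possibly at random, from everything observed so far. Its expected regret is
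$$\mathrm{Reg}(\mathfrak A,K)=KV_1^*(x_1)-\mathbb E\sum_{k,h}R_h(x_{k,h},a_{k,h}).$$
The constants that we want to determine are
$$\Gamma_-=\liminf_{K\to\infty}\ \inf_{\mathfrak A}\sup_{P,R}\frac{\mathrm{Reg}(\mathfrak A,K)}{\sqrt{HSAT}},\qquad \Gamma_+=\limsup_{K\to\infty}\ \inf_{\mathfrak A}\sup_{P,R}\frac{\mathrm{Reg}(\mathfrak A,K)}{\sqrt{HSAT}}.$$
Both depend only on $S$, $A$ and $H$.

## 3 VW-FTRL

Our algorithm, *variance-weighted follow-the-regularized-leader* (VW-FTRL), uses optimism only for tasks of lower-order cost. Let $L=\ln(2SAHK)$, $\iota=6\sqrt L K^{-1/10}$ and $\gamma=K^{-1/20}$.

A *copy of UCBVI* is given a reward function and can be called at any stage and state. It then plays greedily until the end of the episode, using $U_{H+1}=0$ and
$$Q_h(z)=\min\{H-h+1,\ R_h(z)+\widehat P_zU_{h+1}+b(z)\},\qquad U_h(x)=\max_aQ_h(x,a).$$
Here $b(z)=4H\sqrt{SL/\max\{1,N(z)\}}$. The counts $N$ and the empirical kernel $\widehat P$ come from the previous calls of that copy.

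> **Algorithm 1: VW-FTRL.**
>
> **Phase 1 (model).** For each $(z,h)$, run a fresh copy for $\lceil K^{2/5}\rceil$ episodes, with reward $1$ only for playing $z$ at stage $h$. Pool the counts, and call a transition $(z,y)$ *known* if $N(z,y)\ge K^{1/5}$. Set $\bar P(y|z)=(1-\iota)N(z,y)/N(z)$ on known transitions and $0$ elsewhere. Set $u_z=1-\sum_y\bar P(y|z)>0$.
>
> **Phase 2 (reference value).** Run a fresh copy with reward $R$ for $\lceil K^{9/10}\rceil$ episodes. Among the functions $U$ that it used, let $\bar V$ be one with the smallest $U_1(x_1)$.
>
> **Phase 3.** Start a fresh *fallback* copy with reward $R$. In each remaining episode $k$:
> 1. Compute $q_k=\arg\min_{q\in\mathcal Q}\ F(q)+\sum_{k'<k}\langle q,\widehat\ell^{k'}\rangle$.
> 2. Play a policy $\pi_k$ with $\bar q^{\pi_k}=q_k$. After the first unknown transition, if any, call the fallback copy.
> 3. Compute $\widehat\ell^k$ by Equation (1).

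**Decision set.** For a randomized Markov policy $\pi$, let $\bar q_h^\pi(z)$ be its occupancy measure under the substochastic kernel $\bar P$. We discard the coordinates $(z,h)$ that vanish for all $\pi$, and use the polytope
$$\mathcal Q=\{\bar q^\pi:\ \langle\bar q^\pi,R\rangle\ge\bar V_1(x_1)-\gamma\}.$$
If $\mathcal Q$ has no strictly positive point, the algorithm plays arbitrarily.

**Losses.** Let $U^k$ be the value function of the fallback copy before episode $k$. For $z=(x,a)$, define
$$\psi^k_{z,h}(y)=\bar V_h(x)-R_h(z)-\begin{cases}\bar V_{h+1}(y)&\text{if $(z,y)$ is known,}\\ \min\{\bar V_{h+1}(y),U^k_{h+1}(y)\}&\text{otherwise.}\end{cases}$$
Let $\mathcal Y_k(z)$ list the successors of $z$ observed in episode $k$, up to and including the first unknown transition. Each observation is used at all stages:
$$\widehat\ell^k_h(z)=\frac1{q_k(z)}\sum_{y\in\mathcal Y_k(z)}\psi^k_{z,h}(y),\qquad\text{where }q(z)=\sum_hq_h(z).\tag{1}$$

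**Regularizer.** A *codebook* is a list of $r\ge0$ sequences $\widetilde V^1,\dots,\widetilde V^r$, with $\widetilde V^i_h\in[0,H]^{\mathcal S}$ for $2\le h\le H+1$. It splits $\psi^k$ into the components
$$\psi^{(i)}_{z,h}(y)=\frac{\bar P_z\widetilde V^i_{h+1}-\widetilde V^i_{h+1}(y)}r\quad(i\in[r]),\qquad\psi^{(0)}=\psi^k-\sum_{i\in[r]}\psi^{(i)}.$$
These are bounded in absolute value by $c_i=H/r$ and $c_0=2H$, respectively. Their variance weights are
$$v^i_h(z)=\bar P_z(\psi^{(i)}_{z,h})^2+2Hc_i|\bar P_z\psi^{(i)}_{z,h}|+3Hc_i^2u_z.$$
The weights involve only known transitions, so they do not depend on $k$.

For each *group* $j=(i,z)$, we partition the retained stages of $z$ into *classes*. For $i=0$, the classes are singletons. For $i\ge1$, stages with the same $\widetilde V^i_{h+1}$ form a class. For a class $m$, let
$$\omega_{j,m}(q)=\sum_{h\in m}q_h(z)v_h^i(z),\qquad\omega_j=\sum_m\omega_{j,m},\qquad\mathcal H_j=\sum_m\omega_{j,m}\ln\frac{e\,\omega_j}{\omega_{j,m}}.$$
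Let $\Sigma_1=\max_{\mathcal Q}\sum_j\sqrt{\mathcal H_j}$ and $\Sigma_2=\max_{\mathcal Q}\sum_j\sqrt{\omega_j}$. With $\eta=\Sigma_1\sqrt{2/K}$, $\zeta=1/\sqrt{2K}$ and $\beta=K^{2/5}$, the regularizer is
$$F(q)=-\frac1\eta\Big(\sum_j\sqrt{\mathcal H_j(q)}\Big)^2-\frac1\zeta\sum_j\sqrt{\omega_j(q)}-\beta\sum_{z,h}\ln q_h(z).$$

Several ingredients come from earlier work:

- optimization over occupancy measures (Zimin and Neu, 2013);
- exploration with indicator rewards (Jin et al., 2020) and reference values (Zhang et al., 2020);
- temporal-difference losses truncated at rarely seen transitions (Li and Tsuchiya, 2026);
- two-level entropies (Erez and Koren, 2021) and a stabilizing log-barrier (Bubeck et al., 2018).

The exact constant comes from the variance weights and from the square in the first term of $F$.

## 4 A Sharp Minimax Analysis

### 4.1 The Exact Constant

**Theorem 1 (Exact constant).**

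*(i) With the empty codebook, on every MDP,*
$$\mathrm{Reg}(\text{VW-FTRL},K)\le\big(2+\sqrt{1+\ln H}\big)\sqrt{\frac{HSAT}2}+O^\star(K^{9/20}).$$

*(ii) Let $S,H\to\infty$ with $\ln A=o(\ln H)$ and $\ln H=o(\sqrt{S\ln S})$. Then*
$$\Gamma_-\ge(1-o(1))\sqrt{\Big(1-\frac1A\Big)\frac{\ln H}2}.$$

*Hence, if also $A\to\infty$, both $\Gamma_-$ and $\Gamma_+$ equal $(1+o(1))\sqrt{\ln(H)/2}$.*

The coefficient of $\sqrt{HSAT}$ in (i) is below $2.7$ for $H=10$ and below $4.2$ for $H=10^6$. The corresponding coefficient in Theorem 2 of Drago et al. (2025) is $24e\ln(5HSAT/\delta)$. Their bound, however, holds with high probability, allows varying initial states, and has much smaller lower-order terms. Part (ii) shows that no bonus, and no other algorithm, can remove the factor $\sqrt{\ln H}$.

The constant has a simple interpretation. The minimax regret with $H$ experts over $n$ rounds is asymptotically $\sqrt{n\ln(H)/2}$ (Cesa-Bianchi et al., 1997). The hardest MDP thus behaves as $SA$ experts problems, each with $K/(SA)$ rounds and payoffs in $[0,H]$.

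Stage-dependent transitions can be handled by including the stage in the state. Every group then has one class, so $\Sigma_1=\Sigma_2$, and the proof of (i) gives the leading term $3\sqrt{H^3SAK/2}$. This is an explicit constant for the rate of Zamir et al. (2026).

### 4.2 The Exact Order

The factor $\ln H$ stops being tight at a threshold set by *Landau's function* $G(S)$. This is the largest least common multiple of positive integers whose sum is at most $S$, and it satisfies $\ln G(S)\sim\sqrt{S\ln S}$ (Landau, 1903).

**Theorem 2 (Exact order).** *Let $\Lambda=\min\{\ln H,\sqrt{S\ln S}\}$.*

*(i) Choose a codebook that minimizes $\Sigma_1+2\Sigma_2$ up to a factor $2$. Then, on every MDP,*
$$\mathrm{Reg}(\text{VW-FTRL},K)\le C\sqrt{HSAT\,(\Lambda+\ln\ln H)}+O^\star(K^{9/20}).$$

*(ii) For all $S,H\ge C$ and all $A\ge2$, we have $\Gamma_-\ge c\sqrt\Lambda$.*

*Hence, if also $\ln\ln H\le\sqrt{S\ln S}$, then $c\sqrt\Lambda\le\Gamma_-\le\Gamma_+\le C\sqrt\Lambda$.*

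When $\ln\ln H\le\sqrt{S\ln S}\le\ln H$, the minimax regret is therefore of order $HS^{3/4}(\ln S)^{1/4}\sqrt{AK}$ for large $K$.

The lower bound uses cycles of coprime lengths, a classical device for unary automata (Chrobak, 1986). The upper bound shows that no other dynamics can make better use of the clock. Akian and Gaubert (2003) proved that exact periodic orbits of a Bellman operator have length at most $G(S)$. We prove a quantitative version for all orbits, uniformly in the transition probabilities (Lemmas 8 and 9).

Appendix A collects notation, Appendix B defines the high probability events, and Appendix C contains the technical lemmas. Theorems 1 and 2 are proved in Appendices D and E.

## 5 Conclusions

Table 1 summarizes the results.

| Result | Lower bound | Upper bound |
|---|---|---|
| Domingues et al. (2021) | $c$ | – |
| Drago et al. (2025) | – | $24e\ln(5HSAT/\delta)$ |
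| Theorem 1 | $(1-o(1))\sqrt{\ln(H)/2}$ | $(2+\sqrt{1+\ln H})/\sqrt2$ |
| Theorem 2 | $c\sqrt\Lambda$ | $C\sqrt\Lambda$ |

*Table 1: Coefficient of $\sqrt{HSAT}$, under the conditions of each statement.*

These results concern the leading term in $K$. The remainder is too large to be useful at small sample sizes. The algorithm of Theorem 1 solves one convex program per episode, but we do not give an efficient search for the codebook of Theorem 2. We also do not determine the exact constant for bounded $A$ or for stage-independent rewards, nor whether the term $\ln\ln H$ is needed.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $q^\pi$ | Occupancy measure of $\pi$ under $P$ |
| $\tilde q^\pi$ | The same, with the episode stopped after its first unknown transition |
| $\ell_h(z)$ | $\bar V_h(x)-R_h(z)-P_z\bar V_{h+1}$ |
| $\ell^k_h(z)$ | $P_z\psi^k_{z,h}$, which is at least $\ell_h(z)$ |
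| $\Delta$ | $\bar V_1(x_1)-V_1^*(x_1)$ |
| $\rho$ | $(1+3\iota)^H=1+O^\star(K^{-1/10})$ |
| $\mathbb V^\pi(f)$ | $\sum_{z,h}q_h^\pi(z)\mathrm{Var}_z(f_{h+1})$, a nonnegative quadratic form in $f$ |
| $\mathbb E_k$ | Expectation given the history before episode $k$ of Phase 3 |
| $\mathcal F_h$ | History up to and including the action at stage $h$ |

Telescoping gives $\langle q^\pi,\ell\rangle=\bar V_1(x_1)-V_1^\pi(x_1)$. For the upper bounds, we may assume that $K$ exceeds any fixed polynomial in $S,A,H$. Otherwise the regret is at most $HK=O^\star(1)$.

## Appendix B. High Probability Events

Call a copy of UCBVI *accurate* if $\|\widehat P_z-P_z\|_1\le4\sqrt{SL/N(z)}$ whenever $N(z)\ge1$. With $n$ samples, an $L_1$ deviation of $\epsilon$ has probability at most $2^Se^{-n\epsilon^2/2}$ (Weissman et al., 2003). Accuracy thus fails for a given pair and count with probability at most $e^{-7L}$.

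For an accurate copy, $|(\widehat P_z-P_z)U_{h+1}|\le b(z)$. Therefore
$$U_h(x)\ge R_h(z)+P_zU_{h+1}\quad\text{for all }z=(x,a)\text{ and }h,\qquad\text{and so }U\ge V^*.\tag{2}$$
Moreover, a call starting at stage $h_0$ satisfies
$$U_{h_0}(x_{h_0})-\sum_{h\ge h_0}R_h(z_h)\le\sum_{h\ge h_0}2b(z_h)+\sum_{h\ge h_0}\big(P_{z_h}U_{h+1}-U_{h+1}(x_{h+1})\big).\tag{3}$$
At the $j$-th play of $z$, the count in use is at least $j-H$. Hence the bonuses of $n$ calls sum to $O^\star(\sqrt n)$.

Let $\mathcal E$ be the event that the following hold.

1. All copies of Phases 1 and 2 are always accurate.
2. For each such copy, with $n$ calls, the martingale terms in (3) sum to at most $4H\sqrt{nHL}$. Its total reward exceeds $n$ times its optimal value by at most $4H\sqrt{nL}$.
3. The pooled counts of Phase 1 satisfy $|N(z,y)-N(z)P(y|z)|\le\sqrt{14LN(z)P(y|z)}+5L$ for all $(z,y)$.

The inequalities of Weissman et al., Azuma and Bernstein, with a union bound over copies, transitions and counts, give $\Pr(\mathcal E)\ge1-1/K$. Likewise, given Phases 1 and 2, the fallback copy is always accurate with probability at least $1-1/K$.

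## Appendix C. Technical Lemmas

**Lemma 3 (Phases 1 and 2).** *On $\mathcal E$:*

*(a) $\bar P\le P$, and $\bar q^\pi\le\tilde q^\pi\le\min\{q^\pi,\rho\bar q^\pi\}$ for every $\pi$.*

*(b) Every $\pi$ meets an unknown transition with probability $O^\star(K^{-1/5})$, and $\langle q^\pi,u\rangle=O^\star(K^{-1/10})$.*

*(c) $\ell\ge0$, $\bar V\ge V^*$ and $\Delta=O^\star(K^{-9/20})$. The reward of the two phases falls short of $V_1^*(x_1)$ per episode by $O^\star(K^{9/20})$ in total.*

*(d) $\mathcal Q$ contains $\bar q^{\pi^*}$ and a strictly positive point. If $\bar q^\pi\in\mathcal Q$, then $\langle q^\pi,\ell\rangle\le\gamma$.*

*Proof.* Let $m=N(z,y)$ and $m'=N(z)P(y|z)$. Since $K^{1/5}\ge CL$, the third condition of $\mathcal E$ gives $m'\le2\max\{m,K^{1/5}\}$. For a known transition, it then gives
$$|m'/m-1|\le\sqrt{28L/m}+5L/m\le\iota.$$
Thus $\bar P\le P\le(1+3\iota)\bar P$ on known transitions, which proves (a).

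Let $\mu_z=\max_{\pi,h}q_h^\pi(z)$. By (2) and (3), $N(z)\ge K^{2/5}\mu_z-O^\star(K^{1/5})$. An unknown transition has $m'\le2K^{1/5}$, so $\mu_zP(y|z)=O^\star(K^{-1/5})$. Summing over transitions and stages proves the first part of (b). The second follows because $u_z$ is at most $3\iota$ plus the probability of an unknown transition from $z$.

By (3), the values $U_1(x_1)$ of Phase 2 exceed the collected rewards by $O^\star(K^{9/20})$ in total. Together with (2) and the second condition of $\mathcal E$, this proves (c), since Phase 1 lasts $O^\star(K^{2/5})$ episodes.

Finally, $\bar P$ is the true kernel killed with probability $u_z$ at $z$. Hence
$$V_1^\pi(x_1)-H\langle q^\pi,u\rangle\le\langle\bar q^\pi,R\rangle\le V_1^\pi(x_1).$$
The right inequality gives the last claim of (d). By the left one, (b) and (c), $\bar q^{\pi^*}$ satisfies the constraint of $\mathcal Q$ strictly. Mixing it with a little of the uniform policy's occupancy gives a strictly positive point. ∎

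**Lemma 4 (Online optimization).** *Condition on an outcome of Phases 1 and 2 in $\mathcal E$, and suppose $\Sigma_1=O^\star(1)$. Then*
$$\mathbb E\sum_k\langle q_k-\bar q^{\pi^*},\widehat\ell^k\rangle\le\sqrt{2K}(\Sigma_1+2\Sigma_2)+O^\star(K^{2/5}).$$

*Proof.* Note that $\Sigma_2\le\Sigma_1$. Each $\mathcal H_j$ is concave, nondecreasing and homogeneous of degree one. The map $(s_j)\mapsto(\sum_j\sqrt{s_j})^2$ has the same properties. So all three terms of $F$ are convex.

Let $D_F$ be the Bregman divergence of $F$, and let $\Phi_k$ be the objective minimized by $q_k$. First-order optimality gives $\Phi_k(q_{k+1})-\Phi_k(q_k)\ge D_F(q_{k+1},q_k)$. Hence
$$0\le\Phi_{k+1}(q_k)-\Phi_{k+1}(q_{k+1})\le\sigma_k:=\langle q_k-q_{k+1},\widehat\ell^k\rangle-D_F(q_{k+1},q_k).$$
Telescoping yields, for every strictly positive $q^\circ\in\mathcal Q$,
$$\sum_k\langle q_k-q^\circ,\widehat\ell^k\rangle\le F(q^\circ)-F(q_1)+\sum_k\sigma_k.\tag{4}$$

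*Stability.* Let $a=\|q_{k+1}/q_k-1\|_\infty$. Since $|\psi^k|\le H$, Equation (1) gives $\langle q_k,|\widehat\ell^k|\rangle\le H^2$. Using $\sigma_k\ge0$ and keeping only the barrier in $D_F$,
$$\frac{\beta a^2}{2(1+a)}\le D_F(q_{k+1},q_k)\le H^2a.$$
Thus $a\le4H^2/\beta$.

*Curvature.* Let $d=q_{k+1}-q_k$. Then $D_F(q_{k+1},q_k)=\frac12\nabla^2F(\xi)[d,d]$ for some $\xi$ between $q_k$ and $q_{k+1}$. Evaluate all functions at $\xi$, and set
$$\alpha_{j,m}=\frac{\omega_{j,m}(d)}{\omega_{j,m}},\qquad\alpha_j=\frac{\omega_j(d)}{\omega_j},\qquad s_j^2=\sum_m\omega_{j,m}(\alpha_{j,m}-\alpha_j)^2,\qquad\lambda_j=\frac{\sqrt{\mathcal H_j}}{\sum_{j'}\sqrt{\mathcal H_{j'}}}.$$
The second derivative of $\mathcal H_j$ along $d$ is $-s_j^2$. The outer map in the first term of $F$ is concave, with partial derivatives $1/\lambda_j$. Therefore
$$\nabla^2F(\xi)[d,d]\ge\sum_j\Big(\frac{s_j^2}{\eta\lambda_j}+\frac{\sqrt{\omega_j}\,\alpha_j^2}{4\zeta}\Big).$$

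Define $\widehat\ell^{(i)}$ as in (1) with $\psi^{(i)}$ in place of $\psi^k$, so that $\widehat\ell^k=\sum_i\widehat\ell^{(i)}$. For $j=(i,z)$, let
$$Z_j(q)=\sum_hq_h(z)\,\widehat\ell_h^{(i)}(z)^2/v_h^i(z).$$
Both $\widehat\ell^{(i)}$ and $v^i$ are constant on classes. Write $\alpha_{j,m}=(\alpha_{j,m}-\alpha_j)+\alpha_j$ and apply Cauchy–Schwarz to each part:
$$|\langle d,\widehat\ell^k\rangle|\le\sum_j\big(s_j+|\alpha_j|\sqrt{\omega_j}\big)\sqrt{Z_j}.$$
Maximizing over $s_j$ and $\alpha_j$ gives
$$\sigma_k\le\sum_j\Big(\frac{\eta\lambda_j}2+2\zeta\sqrt{\omega_j}\Big)Z_j.$$
By monotonicity and homogeneity of $\mathcal H_j$, $\omega_j$ and $Z_j$, replacing $\xi$ with $q_k$ costs a factor $1+O(H^2/\beta)$.

*Second moments.* Fix $\psi=\psi^{(i)}_{z,h}$. We expand the square and condition before each visit to $z$, when the sum of the earlier terms is at most $Hc_i$ in absolute value. This gives
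$$\mathbb E_k\Big(\sum_{y\in\mathcal Y_k(z)}\psi(y)\Big)^2\le\tilde q^{\pi_k}(z)\big(P_z\psi^2+2Hc_i|P_z\psi|\big)\le\rho\,q_k(z)v_h^i(z).$$
The last step uses that $P_z-\bar P_z$ is a nonnegative measure of mass $u_z$. So $\mathbb E_kZ_j(q_k)\le\rho$. Since $\sum_j\lambda_j=1$,
$$\mathbb E_k\sigma_k\le\big(1+O^\star(K^{-1/10})\big)(\eta/2+2\zeta\Sigma_2).$$

*Conclusion.* Take $q^\circ=(1-1/K)\bar q^{\pi^*}+q_1/K$. Then
$$F(q^\circ)-F(q_1)\le\Sigma_1^2/\eta+\Sigma_2/\zeta+\beta SAH\ln K.$$
Also, $\mathbb E_k\widehat\ell^k_h(z)=\ell_h^k(z)\,\tilde q^{\pi_k}(z)/q_k(z)$, so that
$$0\le\ell^k\le\mathbb E_k\widehat\ell^k\le\rho\ell^k\le\rho H.\tag{5}$$
Replacing $q^\circ$ with $\bar q^{\pi^*}$ thus costs at most $\rho H^2$ in expectation. Substituting $\eta$ and $\zeta$ in (4) proves the claim. ∎

**Lemma 5 (Regret decomposition).** *Let $\Sigma=O^\star(1)$ be deterministic, with $\Sigma_1+2\Sigma_2\le\Sigma$ on $\mathcal E$. Then $\mathrm{Reg}(\text{VW-FTRL},K)\le\sqrt{2K}\,\Sigma+O^\star(K^{9/20})$.*

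*Proof.* The complement of $\mathcal E$ costs at most $H$. By Lemma 3(c), it remains to treat Phase 3 on $\mathcal E$. Episodes that start with an inaccurate fallback copy change the expectations below by $O^\star(1)$ in total.

Let $\tau$ be the stage of the first unknown transition, or $H$ if there is none. Telescoping $\psi^k$ along a trajectory gives, for every $\pi$,
$$\langle\tilde q^\pi,\ell^k\rangle=\bar V_1(x_1)-\mathbb E^\pi\Big[\sum_{h\le\tau}R_h(z_h)+\min\{\bar V_{\tau+1},U^k_{\tau+1}\}(x_{\tau+1})\Big].$$
The minimum dominates $V^*_{\tau+1}$, so $\langle\tilde q^{\pi^*},\ell^k\rangle\le\Delta$. Taking $\pi=\pi_k$ instead, the regret of episode $k$ is at most
$$\langle\tilde q^{\pi_k},\ell^k\rangle-\Delta+\mathbb E_k\Big[U^k_{\tau+1}(x_{\tau+1})-\sum_{h>\tau}R_h(z_h)\Big].$$

The expected number of fallback calls is $O^\star(K^{4/5})$ by Lemma 3(b). By (3) and Jensen's inequality, the last term sums to $O^\star(K^{2/5})$ in expectation. For the first term, Lemma 3(a) and (5) give
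$$\langle\tilde q^{\pi_k},\ell^k\rangle\le\rho\,\mathbb E_k\langle q_k,\widehat\ell^k\rangle\le\rho\,\mathbb E_k\langle q_k-\bar q^{\pi^*},\widehat\ell^k\rangle+\rho^2\Delta.$$
We conclude by Lemma 4, since $(\rho^2-1)K\Delta=O^\star(K^{9/20})$. ∎

**Lemma 6 (Total variance).** *Let $(D_h)_{h_0\le h\le h_1}$ be bounded and adapted, with drift $d_h=\mathbb E[D_{h+1}-D_h|\mathcal F_h]$. Then*
$$\mathbb E\sum_{h=h_0}^{h_1-1}\mathrm{Var}(D_{h+1}|\mathcal F_h)\le\mathbb ED_{h_1}^2-2\,\mathbb E\sum_{h=h_0}^{h_1-1}D_hd_h.$$

*Proof.* Sum the inequalities $\mathbb E[D_{h+1}^2|\mathcal F_h]\ge\mathrm{Var}(D_{h+1}|\mathcal F_h)+D_h^2+2D_hd_h$. ∎

**Lemma 7 (Total weights).** *Let $f^i=\widetilde V^i/r$ for $i\in[r]$, and $f^0=\bar V-\sum_{i\in[r]}f^i$. On $\mathcal E$, every $\pi$ with $\bar q^\pi\in\mathcal Q$ satisfies*
$$\sum_z\omega_{(i,z)}(\bar q^\pi)\le\mathbb V^\pi(f^i)+16Hc_i^2\gamma,\qquad\mathbb V^\pi(\bar V)\le\frac{H^2}4+H\gamma,\qquad\mathbb V^\pi(\bar V-V^*)\le2H\gamma.$$

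*Proof.* The weights involve only known transitions. We may therefore compute them with $\bar V_{h+1}(y)$ in both cases of the definition of $\psi^k$. Then $\psi=\psi^{(i)}_{z,h}$ has variance $\mathrm{Var}_z(f^i_{h+1})$, and $|P_z\psi|\le c_i(\ell_h(z)+u_z)$. We also have
$$\bar P_z\psi^2\le\mathrm{Var}_z(\psi)+c_i|P_z\psi|,\qquad|\bar P_z\psi|\le|P_z\psi|+c_iu_z.$$
Hence $v_h^i(z)\le\mathrm{Var}_z(f_{h+1}^i)+8Hc_i^2(\ell_h(z)+u_z)$. The first claim follows from $\bar q^\pi\le q^\pi$ and $\langle q^\pi,\ell+u\rangle\le2\gamma$.

For the second claim, apply Lemma 6 to $D_h=\bar V_h(x_h)+\sum_{h'<h}R_{h'}(z_{h'})-H/2$. Here $|D_h|\le H/2$ and $d_h=-\ell_h(z_h)$.

For the third, take $D_h=(\bar V_h-V_h^*)(x_h)\in[0,H]$. Here $D_{H+1}=0$ and $d_h\ge-\ell_h(z_h)$. ∎

In the next two lemmas, a *Bellman operator* is a map $\mathcal Tf(x)=\max_{p\in\mathcal P_x}p^\top f$, where each $\mathcal P_x\subset\Delta(\mathcal S)$ is finite. Such maps are nonexpansive in $\|\cdot\|_\infty$, and their powers are Bellman operators. We fix $f\in[0,1]^{\mathcal S}$ and write $f_t=\mathcal T^tf$, $G=G(S)$ and $W=G+S^2$.

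We use the following theorem of Schwarz (1970). In a digraph on $S$ vertices, let $g$ be the least common multiple of the periods of the strongly connected components that contain a cycle. For every $m\ge(S-1)^2+1$, there is a walk of length $m$ from $x$ to $y$ if and only if there is one of length $m+g$. The periods sum to at most $S$, so $g\le G$.

**Lemma 8 (Approximate periodicity).** *For every $n\ge1$, there is $g\in[G]$ with $\|f_{n+g}-f_n\|_\infty\le8W^2n^{-1/3}$.*

*Proof.* The claim is trivial for $n<4W$, so assume $n\ge4W$. Let $m=S^2$ and $\epsilon=Wn^{-1/3}$.

A *start* is a pair $(x,t)$ with $n\le t\le n+G$. There are at most $W^2$ starts. From a start, generate $X_t=x,X_{t-1},\dots,X_W$ by drawing $X_v$ from a distribution that attains the maximum in $\mathcal Tf_v(X_{v+1})$.

For each shift $|s|\le W$, the process $Y_v^s=f_{v+s}(X_v)$ is a supermartingale as $v$ decreases. It is a martingale for $s=0$. Since $1-Y^s$ is a submartingale in $[0,1]$, expanding its square gives $\mathbb E\sum_v(Y^s_{v+1}-Y^s_v)^2\le1$.

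There are at most $3W$ shifts, and $[W,n]$ contains at least $n/(2W)$ non-overlapping windows of length $m$. So there is a window $[u,u+m]$ in which the expected squared increments, summed over all starts and shifts, total at most $6W^4/n$. Fix any start. By Markov's inequality, with probability at least $1-6W^2n^{-1/3}$, all increments in this window are at most $\epsilon$ in absolute value, for all shifts simultaneously.

Draw an edge $x\to y$ if $|f_{w+1}(x)-f_w(y)|\le\epsilon$ for all $u-G\le w<u+m+G$. On the event above, $X_{u+m},\dots,X_u$ is a walk in this digraph. Let $g$ be given by Schwarz's theorem.

If a walk of length $m$ leads from $x$ to $y$, so does one of length $m+g$. For $w\in\{u-g,u\}$, these walks show that $f_{w+m}(x)$ and $f_{w+m+g}(x)$ are within $m\epsilon$ and $(m+g)\epsilon$ of $f_w(y)$, respectively. Hence $|f_{u+m\pm g}(x)-f_{u+m}(x)|\le2W\epsilon$. For every start $(x,t)$, it follows that
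$$f_{t\pm g}(x)\ge\mathbb Ef_{u+m\pm g}(X_{u+m})\ge\mathbb Ef_{u+m}(X_{u+m})-8W^2n^{-1/3}=f_t(x)-8W^2n^{-1/3}.$$
Use the plus sign with $t=n$ and the minus sign with $t=n+g$. ∎

**Lemma 9 (Long shifts).** *For every $n\ge1$, there is $g\in[G]$ such that $\|f_{t+s}-f_t\|_\infty\le100W^3(s/n)^{1/3}$ for all $t\ge n$ and all multiples $s\ge0$ of $g$.*

*Proof.* Let $\phi(s)=\sup_{t\ge n}\|f_{t+s}-f_t\|_\infty$, which is subadditive. We construct integers $s_0,s_1,\dots$ such that $s_{l+1}/s_l$ is an integer in $[2,2G]$ and $\phi(s_l)\le8W^2(2s_l/n)^{1/3}$.

Lemma 8 and nonexpansiveness give $s_0=g$. If $2s_l>n$, take $s_{l+1}=2s_l$, for which the bound is trivial. Otherwise, apply Lemma 8 to $\mathcal T^{2s_l}$ at time $\lfloor n/(2s_l)\rfloor\ge n/(4s_l)$. This gives $g'\in[G]$ with $\phi(2g's_l)\le8W^2(4s_l/n)^{1/3}$, and we take $s_{l+1}=2g's_l$.

A multiple $s$ of $g$ is a sum of terms $s_l\le s$, each used fewer than $2G$ times. Therefore
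$$\phi(s)\le\frac{16W^3(2s/n)^{1/3}}{1-2^{-1/3}}\le100W^3(s/n)^{1/3}.\qquad∎$$

**Lemma 10 (Small codebooks).** *For every MDP and $\delta\in(0,1]$, there is a nonempty codebook with the following properties. Each sequence takes at most $(W\ln(eH)/\delta)^C$ distinct values, and every policy $\pi$ satisfies*
$$\frac1r\sum_{i\in[r]}\mathbb V^\pi(V^*-\widetilde V^i)\le\delta H^2+8H\big(V_1^*(x_1)-V_1^\pi(x_1)\big).$$

*Proof.* Let $B=\lceil16\log_2(2H)/\delta\rceil$. If $H\le B$, take the single sequence $V^*$. Otherwise, we build a random sequence $\widetilde V$ from finitely many equally likely choices. The codebook lists its outcomes.

*Construction.* Split $[H]$ into at most $B$ intervals of length at most $2H/B$. Fix an interval with last stage $\bar h$. Let $f_t=\mathcal T^tV^*_{\bar h+1}$, where $\mathcal Tf(x)=\max_aP_{x,a}f$. As rewards lie in $[0,1]$,
$$0\le V^*_{\bar h+1-t}-f_t\le t.\tag{6}$$
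Index the stages $h$ of the interval by $t=\bar h-h$. For $t=0$, set $\widetilde V_{h+1}=V^*_{h+1}$. Split the other stages into *ranges* $n\le t<2n$, with $n$ a power of two. Over all intervals, there are at most $B\log_2(2H)$ ranges.

For a range, take $g$ from Lemma 9, applied to $f_0/H$. Let $m=\lceil n/(100W^3B)^3\rceil$. Then $\|f_{t+s}-f_t\|_\infty\le H/B$ for $t\ge n$ and for every multiple $s$ of $g$ in $[0,m)$. Draw $o$ uniformly from $\{0,\dots,m-1\}$, and set
$$s(t)=g\Big\lfloor\frac{(o-t)\bmod m}g\Big\rfloor,\qquad\widetilde V_{h+1}=f_{t+s(t)}.$$
The index $t+s(t)$ lies less than $g$ below the first integer $t'\ge t$ congruent to $o$ modulo $m$. So it takes at most $g(n/m+2)\le3W(100W^3B)^3$ values in the range. Summing over ranges proves the size bound.

*Variance.* The law of $s(t)$ is the same for all $t$ in a range. The expected contribution of the range to $\mathbb V^\pi(V^*-\widetilde V)$ is therefore an average of contributions with a *constant* shift $s$.

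Fix such an $s$, and let $h_0,\dots,h_1-1$ be the stages of the range. For $h_0\le h\le h_1$, define
$$D_h=V_h^*(x_h)+\sum_{h'=h_0}^{h-1}R_{h'}(z_{h'})-f_{\bar h+1-h+s}(x_h)+\frac HB.$$
By (6) and the choice of $m$, we have $0\le D_h\le4H/B$. Since $f_{t+1}(x)\ge P_{x,a}f_t$, the drift of $D_h$ is at least $-\mathrm{gap}_h$, where
$$\mathrm{gap}_h=V_h^*(x_h)-R_h(z_h)-P_{z_h}V^*_{h+1}\ge0.$$
By Lemma 6, the range contributes at most $16H^2/B^2+8H\,\mathbb E\sum_{h=h_0}^{h_1-1}\mathrm{gap}_h$. We sum over ranges and use $\mathbb E\sum_{h\in[H]}\mathrm{gap}_h=V_1^*(x_1)-V_1^\pi(x_1)$. ∎

Both lower bounds use the following construction. Let $\mathcal P$ be the set of odd primes up to $X$. Set $\Pi=\prod_{p\in\mathcal P}p$ and $w_p=\ln p/\ln\Pi$. By the prime number theorem,
$$\ln\Pi\sim X,\qquad|\mathcal P|\sim X/\ln X,\qquad\textstyle\sum_{p\in\mathcal P}p\sim X^2/(2\ln X).\tag{7}$$
Let $\chi_p$ be the Legendre symbol. It satisfies $\sum_y\chi_p(y)=0$ and $\sum_y\chi_p(y-\theta)\chi_p(y-t)=p\,\mathbb I\{t\equiv\theta\bmod p\}-1$. Define the *agreement*
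$$\mathrm{agr}(t,\theta)=\sum_{p\in\mathcal P}w_p\,\mathbb I\{t\equiv\theta\bmod p\}\in[0,1].$$

The MDP has the state $x_1$, the *cycle states* $(p,y)$ with $y\in\mathbb Z_p$, and $n=S-1-\sum_pp$ *decision states*. It has parameters $H_0<H$ and $\varepsilon\le1/H$.

- At $(p,y)$, every action leads to $(p,y+1)$.
- At a decision state, action $0$ stays. The other actions are *exits*, and there are $d=n(A-1)$ exits in total.
- An exit $z$ has a phase $\theta_z\in\mathbb Z_\Pi$. It leads to $(p,y)$ with probability $\frac{w_p}p(1+\varepsilon\chi_p(y-\theta_z))$.
- For $h\le H_0$, a move pays $1$ if it is declared *legal* and $0$ otherwise. All moves at cycle states are legal.
- For $h>H_0$, the reward is $(1+\chi_p(y-h+1))/2$ at $(p,y)$ and $1/2$ elsewhere.

Each proof specifies the transitions at $x_1$ and the remaining legal moves. An episode is legal if its first $H_0$ moves are legal. Its *score* is $\mathrm{agr}(t,\theta_z)$ if it is legal and takes exit $z$ at stage $t$, and $0$ otherwise.

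**Lemma 11 (Regret in the hard instances).** *Suppose that every legal episode exits by stage $H_0$, and that some policy always has score $1$. Then the expected regret of an episode is at least the probability that it is illegal. It is also at least $\frac12(H-H_0)\,\varepsilon\,(1-\mathbb E[\mathrm{score}])$.*

*Proof.* Let $\kappa=\sum_pw_p/p<1$. After an exit at stage $t$ into $(p,y)$, each later stage $h>H_0$ pays $(1+\chi_p(y-t))/2$. Its mean is $\frac12+\frac\varepsilon2(\mathrm{agr}(t,\theta_z)-\kappa)$. Hence
$$V_1^*(x_1)\ge H_0+(H-H_0)\Big(\frac12+\frac\varepsilon2(1-\kappa)\Big).$$
Legality is decided before the outcome of the exit is drawn. Relative to this value, a legal episode loses $\frac12(H-H_0)\varepsilon(1-\mathrm{score})$ in conditional expectation. An illegal episode loses at least $1\ge H\varepsilon$. ∎

## Appendix D. Proof of Theorem 1

**Upper bound.** With $r=0$, Lemma 7 gives $\sum_z\omega_{(0,z)}\le H^2/4+65H^3\gamma$ on $\mathcal Q$. By Cauchy–Schwarz,
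$$\Sigma_2\le\sqrt{SA}\,(H/2+65H^2\gamma).$$
Each group has at most $H$ classes, so $\mathcal H_j\le\omega_j\ln(eH)$ and $\Sigma_1\le\sqrt{1+\ln H}\,\Sigma_2$. Lemma 5 proves (i), since $\gamma\sqrt K=K^{9/20}$.

**Lower bound: the instance.** Let $X$ be the largest integer for which $H_0:=(A-1)(\Pi+1)\le H/\ln H$. By (7) and the assumptions of (ii), we have $\ln\Pi\sim\ln H$, $n\sim S$ and $H-H_0\sim H$. Split $[H_0]$ into consecutive blocks $1,\dots,A-1$, each of $\Pi+1$ stages.

At $x_1$, action $0$ stays. Action $a\ge1$ leads to a uniformly random decision state with probability $1/(A-a)$, and stays otherwise. The legal action at $x_1$ is $a$ at the first stage of block $a$, and $0$ at all other stages.

At a decision state, exit $a$ is legal in block $a$. Staying is legal except at the last stage of a block.

Under legal play, the episode reaches decision state $x$ at the second stage of block $a$ with probability $1/d$. It must then take exit $(x,a)$ at one of $\Pi$ consecutive stages, so Lemma 11 applies. Draw the phases independently and uniformly. By the Chinese remainder theorem, the residues $\theta_z\bmod p$ are independent and uniform.

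Fix $\alpha\in(0,1)$, and set
$$n_0=\lceil(1+\alpha)K/d\rceil,\qquad\varepsilon^2=2(1-\alpha)\ln\Pi/n_0.$$
We first let $K\to\infty$ with $S,A,H$ fixed.

**Lower bound: the score.** We may assume that the regret, averaged over the phases, is at most $K^{3/4}$. By Lemma 11 and Markov's inequality, the number of illegal episodes is then $o(K)$ with probability $1-o(1)$. Each episode is legal and uses a given exit with conditional probability at most $1/d$. By Azuma's inequality, with probability $1-o(1)$, no exit is used more than $n_0$ times.

Fix an episode $k$, an exit $z$ and a prime $p$. Condition on all residues except $\theta_z\bmod p$, and draw the successive outcomes of each exit in advance. Let $\Pr_0$ be the law under which the outcomes of $z$ have probability $w_p/p$ at each state of cycle $p$. Let $\mathcal L_u$ be the likelihood ratio, relative to $\Pr_0$, of the first $n_0$ outcomes of $z$ when $\theta_z\equiv u\bmod p$. Then
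$$\mathbb E_0\mathcal L_u^{1+\alpha}\le\Big(1+w_p\Big[\frac{(1+\varepsilon)^{1+\alpha}+(1-\varepsilon)^{1+\alpha}}2-1\Big]\Big)^{n_0}=p^{\alpha(1-\alpha^2)+o(1)}.$$

Given the earlier episodes, let $\varphi_u$ be the probability that episode $k$ is legal and takes $z$ at a stage congruent to $u$ modulo $p$. Set $\varphi_u=0$ if $z$ has already been used more than $n_0$ times. The transitions before an exit do not involve the phases. So $\varphi_u$ depends on the unknown residue only through the first $n_0$ outcomes of $z$. Moreover, $\sum_u\varphi_u\le1/d$. Hence
$$\mathbb E\varphi_{\theta_z}=\frac1p\sum_u\mathbb E_0[\mathcal L_u\varphi_u]\le\frac{\mathbb E_0\max_u\mathcal L_u}{pd}\le\frac1{pd}\Big(\sum_u\mathbb E_0\mathcal L_u^{1+\alpha}\Big)^{\frac1{1+\alpha}}\le\frac{p^{-\alpha^3/2+o(1)}}d.$$

Summing over $z$, and over $p$ with weights $w_p$, bounds the expected score of every episode by $\sum_pw_pp^{-\alpha^3/2}+o(1)$. All error terms are uniform in $k$ and in the algorithm. Lemma 11 now gives
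$$\Gamma_-\ge\frac{H-H_0}H\sqrt{\frac d{SA}\cdot\frac{1-\alpha}{1+\alpha}\cdot\frac{\ln\Pi}2}\ \Big(1-\sum_pw_pp^{-\alpha^3/2}\Big).$$
As $X\to\infty$, the weight of each fixed prime vanishes, so the last sum tends to zero. Letting $S,H\to\infty$ and then $\alpha\to0$ proves (ii). ∎

## Appendix E. Proof of Theorem 2

**Upper bound.** For any codebook, $\Sigma_1$ and $\Sigma_2$ depend only on quantities known after Phase 2. By Lemma 5, it suffices to exhibit a good codebook on $\mathcal E$. The empty one gives $\Sigma_2\le\Sigma_1\le CH\sqrt{SA\ln H}$.

Now take the codebook of Lemma 10 with $\delta=1/\ln(eH)$. Its sequences take at most $M$ values, where
$$\ln(eM)\le C(\sqrt{S\ln S}+\ln\ln H).$$
We may assume $H\gamma\le\delta$. If $\bar q^\pi\in\mathcal Q$, then $V_1^*(x_1)-V_1^\pi(x_1)\le\gamma$ by Lemma 3. Lemmas 7 and 10 therefore give
$$\frac1r\sum_i\mathbb V^\pi(\bar V-\widetilde V^i)\le C\delta H^2,\qquad\frac1r\sum_i\mathbb V^\pi(\widetilde V^i)\le CH^2.$$
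By convexity of $\mathbb V^\pi$ and the first claim of Lemma 7, we obtain on $\mathcal Q$
$$\sum_z\omega_{(0,z)}\le C\delta H^2,\qquad\sum_{i\ge1}\sum_z\omega_{(i,z)}\le CH^2/r.$$
The first sum has $SA$ groups, each with at most $H$ classes. The second has $rSA$ groups, each with at most $M$ classes. Applying Cauchy–Schwarz to each,
$$\Sigma_2\le\Sigma_1\le CH\sqrt{SA\,\delta\ln(eH)}+CH\sqrt{SA\ln(eM)}.$$
Taking the better of the two codebooks proves (i).

**Lower bound: the instance.** When $A$ is large, the clock cannot reserve a block for each action. We instead hide one useful exit per state among decoys.

Let $X$ be the largest integer such that $H_0:=\Pi+1\le H/2$ and $1+\sum_pp\le S/2$. By (7), $\ln\Pi\ge c\Lambda$. Also $d\ge SA/4$, and $X$ is as large as we wish when $S,H\ge C$. Set
$$M=\lfloor\Pi^{1/4}\rfloor,\qquad n_0=\lceil8K/d\rceil,\qquad\varepsilon^2=\frac{\ln M}{2n_0},\qquad\nu=M\,2^{|\mathcal P|}\,\Pi^{-1/2}.$$
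By (7), $\nu\to0$ as $X\to\infty$. For a fixed $t$ and a uniform $\theta$, a union bound over the sets of primes of weight at least $1/2$ gives
$$\Pr(\mathrm{agr}(t,\theta)\ge1/2)\le\nu/M.\tag{8}$$

At $x_1$, every action is legal and leads to a uniformly random decision state. At a decision state, staying is legal before stage $H_0$. Each exit $z$ has a *list* $t_{z,1},\dots,t_{z,M}$ of legal stages, drawn independently and uniformly from $\{2,\dots,\Pi+1\}$. The lists are part of the reward, so the learner knows them.

Independently for each decision state $x$, draw an exit $z^*=(x,a^*)$ and an index $j^*\in[M]$ uniformly. Set $\theta_{z^*}=t_{z^*,j^*}$. Every other exit is a *decoy*: its phase is uniform among those whose agreement with each entry of its list is below $1/2$. By (8), this excludes at most a fraction $\nu$ of the phases. Lemma 11 applies for large $K$.

**Lower bound: the useful exit is rarely sampled.** Fix $x$. Let $\Pr_0$ be the law under which the outcomes of $z^*$ are drawn with $\varepsilon=0$. Let $\mathcal L_\theta$ be the likelihood ratio of its first $n_0$ outcomes under phase $\theta$. Then
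$$\mathbb E_0\mathcal L_\theta^2\le(1+\varepsilon^2)^{n_0}\le M^{1/2}.$$

We use a soft-covering argument in the style of Wyner (1975). Consider the joint law of the list of $z^*$ and these $n_0$ outcomes. If $\theta_{z^*}$ is replaced by a uniform phase independent of the list, this law changes in total variation by at most
$$\mathbb E_0\Big|\frac1M\sum_j\mathcal L_{t_{z^*,j}}-\frac1\Pi\sum_\theta\mathcal L_\theta\Big|\le\sqrt{M^{1/2}/M}=M^{-1/4},$$
because the entries of the list are independent and uniform. Replacing the uniform phase by a decoy phase costs at most $\nu$ more.

After both replacements, $a^*$ is independent of the interaction. The state $x$ is reached in $K/n$ episodes on average, so $z^*$ is used at most $K/d$ times on average. Let $\mathcal B$ be the event that $z^*$ is used more than $n_0$ times. It depends on the outcomes of $z^*$ only through the first $n_0$. By Markov's inequality, under the original law,
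$$\Pr(\mathcal B)\le1/8+M^{-1/4}+\nu.$$

**Lower bound: the score.** A score of at least $1/2$ at $x$ requires the exit $z^*$. By (8), outside an event of probability at most $\nu$, no entry other than $j^*$ has agreement at least $1/2$ with $\theta_{z^*}$. In that case the exit must also be taken at stage $t_{z^*,j^*}$.

Fix an episode. Let $\varphi_j$ be the conditional probability that it takes $z^*$ at stage $t_{z^*,j}$, given the lists, $a^*$ and the earlier episodes. Set $\varphi_j=0$ if this entry repeats an earlier entry, or if $z^*$ has already been used more than $n_0$ times. Then $\sum_j\varphi_j\le1/n$. The change of measure of Appendix D gives
$$\mathbb E\varphi_{j^*}\le\frac{\mathbb E_0\max_j\mathcal L_{t_{z^*,j}}}{nM}\le\frac{\sqrt{M\cdot M^{1/2}}}{nM}=\frac{M^{-1/4}}n.$$

The episode reaches $x$ with probability $1/n$, independently of the instance and of the earlier episodes. Summing over $x$, for large enough $X$,
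$$\Pr(\mathrm{score}\ge1/2)\le1/8+2\nu+2M^{-1/4}\le1/2.$$
The expected score is thus at most $3/4$. By Lemma 11, for large $K$, the regret averaged over the instances is at least
$$\frac{KH\varepsilon}{16}\ge cH\sqrt{dK\ln M}\ge c'\sqrt{HSAT\Lambda},$$
with $c'>0$ an absolute constant. This proves (ii). ∎
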